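\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A short proof of the state feedback $H^{\infty}$-control theorem\\
for parabolic boundary control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract. We give a short proof of Marinoschi's theorem, which
characterizes the solvability of the state feedback $H^{\infty}$-control
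problem for a parabolic system by an algebraic Riccati equation. We assume that
the semigroup is analytic, that the control operator $B_2$ makes
$\|B_2^{*}e^{A^{*}t}\|$ integrable near $t=0$, that the disturbance and output
operators are bounded, and that the usual detectability and normalization
conditions hold. The Riccati operator is obtained from one application of the
Lax--Milgram lemma and one Neumann series. Two of the original hypotheses,
including the compactness of the semigroup, are not needed, and the resulting
feedback is shown to be bounded.

\section{Introduction}\label{Intro}

In $H^{\infty}$-control one looks for a feedback which stabilizes a system and
keeps the $L^2$-gain from an unknown disturbance to the output below a given
level $\gamma$. The subject goes back to Zames \cite{Zames}, and its
finite-dimensional solution by Riccati equations can be found in \cite{DGKF}.
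Infinite-dimensional systems were treated by van Keulen, Peters and Curtain
\cite{vKPC}, \cite{vK}, and hyperbolic boundary control systems by Barbu
\cite{Barbu}. For analytic semigroups, with a control operator dominated by a
fractional power of the generator of order less than one, the underlying game
was solved by McMillan and Triggiani (see \cite[Chapter 6]{LT}). A general
theory for well-posed linear systems is due to Staffans \cite{Staffans} and
Mikkola \cite{Mikkola}.

This paper concerns Theorem 3.1 of Marinoschi \cite{M}, where the control
operator $B_2$ satisfies $\|B_2^{*}e^{A^{*}t}\|\in L^{1}(0,T)$. That theorem is
applied to equations with Hardy potentials in \cite{M} and \cite{CMR}. The later
operatorial approach of \cite{M2}, \cite{M3} does not cover it, since it
requires $B_2$ to be bounded and the quadratic term of the Riccati equation to
have a sign. The proof in \cite{M} follows the plan of \cite{Barbu}. It
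minimizes over the control, maximizes over the disturbance, computes an
optimality condition for each problem, and applies dynamic programming. The
strict bound on the gain then comes from a long compactness argument.

We prove the whole theorem without solving any optimization problem. The square
integrable trajectories starting from zero are the sum of two subspaces: those
with no disturbance, and those produced by the given feedback. The cost is
uniformly positive on the first and uniformly negative on the second. After a
change of sign on the second subspace, the Lax--Milgram lemma solves the full
Euler--Lagrange system in one step. A Neumann series shows that the state is
continuous, in place of the bootstrap with fractional powers used in \cite{LT}.
Uniqueness then gives the semigroup property, and the Euler--Lagrange system at
$t=0$ is the Riccati equation. Finally, a single energy inequality gives both the
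stability of the closed loop and the strict bound on the gain. No result from
linear-quadratic theory, game theory or spectral factorization is used.

Several ingredients are borrowed. The Euler--Lagrange system, the definition of
the Riccati operator by the dual state, and the semigroup of extremal states are
as in \cite{Barbu}, \cite{M}. Working with stationary points of an indefinite
cost whose Hessian is invertible is the point of view of \cite{Staffans},
\cite{Mikkola}, which are the closest in spirit to our first step. The change of
sign is a standard device for indefinite forms, also known as $T$-coercivity
\cite{BCZ}. The completion of squares and the invertible change of disturbance
in the last step are classical (see \cite{DGKF}, \cite{vK}), and the boundedness
of the feedback is known in the setting of \cite{LT}. Our contribution is the
short and direct argument assembled from these ideas.

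Section \ref{Prel} states the problem and the three standard facts on semigroups
that we quote. Section \ref{Main} contains the theorem and its proof. In
Section \ref{Hardy} we check the hypotheses for a boundary control problem with
a Hardy potential.

\section{Statement of the problem and preliminaries}\label{Prel}

Let $H,U,W,Z$ be real Hilbert spaces, each identified with its dual. We study
the system
\begin{align}
y'(t)&=Ay(t)+B_1w(t)+B_2u(t),\quad t\in\Rp:=(0,\infty),\qquad y(0)=y_0\in H,
\label{state}\\
z(t)&=C_1y(t)+D_1u(t),\label{output}
\end{align}
with state $y$, control $u$, disturbance $w$ and output $z$. Let $V:=D(A^{*})$
carry the graph norm, so that $V\subset H\subset V'$. Our first hypothesis is

\begin{itemize}
\item[$(i_1)$] $A$ generates an analytic $C_0$-semigroup on $H$, and
\[
B_1\in L(W,H),\quad B_2\in L(U,V'),\quad C_1\in L(H,Z),\quad D_1\in L(U,Z).
\]
\end{itemize}

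\noindent Thus $B_2^{*}\in L(V,U)$. As usual, $A$ is extended to an element of
$L(H,V')$ by $\langle Ay,\psi\rangle_{V',V}=(y,A^{*}\psi)_H$, the semigroup is
extended to $V'$, and (\ref{state}) is an equation in $V'$. For $F\in L(H,U)$ we
put
\[
A_F:=A+B_2F,\qquad D(A_F):=\{y\in H;\ Ay+B_2Fy\in H\}.
\]
A semigroup is exponentially stable if its norm is at most $Ce^{-\alpha t}$ for
some $\alpha>0$.

\begin{definition}\rm
Let $\gamma>0$. The operator $F\in L(H,U)$ \emph{solves the $H^{\infty}$-problem}
if $A_F$ generates an exponentially stable $C_0$-semigroup on $H$ and the map
\[
(G_Fw)(t):=(C_1+D_1F)\int_0^te^{A_F(t-s)}B_1w(s)\,ds
\]
has norm $\|G_F\|<\gamma$ from $L^2(\Rp;W)$ to $L^2(\Rp;Z)$.
\end{definition}

\textit{Notation and quoted results.} For functions of time, $\|\cdot\|$ and
$(\cdot,\cdot)$ without a subscript are the norm and the scalar product of $L^2$
on $\Rp$. The letters $c,C$ stand for positive constants, and $C_b$ for the
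bounded continuous functions on $[0,\infty)$. We write
\[
Q:=C_1^{*}C_1,\qquad \cV:=W^{1,2}(\Rp;H)\cap L^2(\Rp;V),
\]
and recall that $\cV$ is continuously embedded in $C_b([0,\infty);H)$. Besides
the Lax--Milgram lemma, Young's convolution inequality and elementary semigroup
theory, we use the following facts.

\begin{itemize}
\item[(F1)] A $C_0$-semigroup on $H$ whose orbits all belong to $L^2(\Rp;H)$ is
exponentially stable \cite{Datko}.

\item[(F2)] Let $L$ generate an analytic semigroup on $H$ and let
$L_1:D(L)\to H$ be linear. If for each $\varepsilon>0$ one has
$\|L_1\psi\|_H\le\varepsilon\|L\psi\|_H+C_\varepsilon\|\psi\|_H$ on $D(L)$, then
$L+L_1$, with domain $D(L)$, generates an analytic semigroup
\cite[Theorem III.2.10]{EN}.

\item[(F3)] Let $L$, with $D(L)=V$, generate an analytic, exponentially stable
semigroup on $H$. Then $\varphi\mapsto f=-\varphi'-L\varphi$ is an isomorphism of
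$\cV$ onto $L^2(\Rp;H)$, with inverse
$\varphi(t)=\int_0^\infty e^{Ls}f(t+s)\,ds$. This is maximal $L^2$-regularity
\cite{deSimon}; it follows from Plancherel's theorem and the boundedness of
$L(i\tau-L)^{-1}$ for $\tau\in\mathbb{R}$.
\end{itemize}

\section{The main result}\label{Main}

The remaining hypotheses are:

\begin{itemize}
\item[$(i_2)$] $t\mapsto\|B_2^{*}e^{A^{*}t}\|_{L(H,U)}$ belongs to $L^1(0,T)$ for
every $T>0$;

\item[$(i_3)$] $A+KC_1$ generates an exponentially stable semigroup for some
$K\in L(Z,H)$;

\item[$(i_4)$] $D_1^{*}D_1=I$ and $D_1^{*}C_1=0$, so that
$\|C_1y+D_1u\|_Z^2=\|C_1y\|_Z^2+\|u\|_U^2$.
\end{itemize}

All of these are assumed in \cite{M}, whose arXiv version of February 2023 we
follow. There $D_1^{*}D_1$ is required to be an isometry, which for a
nonnegative operator means $D_1^{*}D_1=I$. We omit two further assumptions of
\cite{M}: the compactness of $e^{At}$, and the estimate (\ref{extra}) below. (The
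restatement in \cite[Theorem 2.3]{CMR} lists (\ref{extra}) but not $(i_2)$. We
make no claim without $(i_2)$; it holds in the applications of \cite{CMR}, where
$B_2$ is bounded.)

\begin{theorem}\label{Th}
Assume $(i_1)$--$(i_4)$ and let $\gamma>0$.

\smallskip\noindent{\rm(a)} Suppose that some $F\in L(H,U)$ solves the
$H^\infty$-problem. Then there are a Hilbert space $\cX$, densely and
continuously embedded in $H$, and an operator
\begin{equation}\label{P}
P\in L(H,H)\cap L(\cX,D(A^{*})),\qquad P=P^{*}\ge0,
\end{equation}
such that $B_2^{*}P\in L(\cX,U)$ and
\begin{equation}\label{ARE}
A^{*}Py+P(A-B_2B_2^{*}P+\gamma^{-2}B_1B_1^{*}P)y+C_1^{*}C_1y=0
\quad\mbox{for all }y\in\cX .
\end{equation}
Both operators
\[
\Lambda_P:=A-B_2B_2^{*}P+\gamma^{-2}B_1B_1^{*}P,\qquad
\Lambda_P^1:=A-B_2B_2^{*}P,
\]
with domain $\cX$, generate exponentially stable semigroups on $H$, and
$\widetilde F:=-B_2^{*}P$, extended to $H$ by continuity, solves the
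$H^\infty$-problem.

\smallskip\noindent{\rm(b)} Conversely, let $\cX$ be such a space, let $P$ satisfy
(\ref{P}) and (\ref{ARE}), and suppose that $\Lambda_P$, with domain $\cX$,
generates an exponentially stable semigroup on $H$. Then
$\widetilde F=-B_2^{*}P$ extends to an element of $L(H,U)$, the operator
$\Lambda_P^1$ equals $A_{\widetilde F}$ and generates an analytic, exponentially
stable semigroup, and $\|G_{\widetilde F}\|<\gamma$.
\end{theorem}

This contains \cite[Theorem 3.1]{M}, where the analyticity of $e^{A_Ft}$ in (a)
and the stability of $e^{\Lambda_P^1t}$ in (b) are also assumed.

\medskip

\noindent\textbf{Proof of Theorem \ref{Th}.} We first record what $(i_2)$
provides. For $\lambda$ so large that $e^{(A-\lambda)t}$ is exponentially stable,
set
\[
m(s):=B_2^{*}e^{(A^{*}-\lambda)s},\qquad
\kappa:=\int_0^\infty\|m(s)\|_{L(H,U)}\,ds .
\]
By analyticity, $m$ is norm continuous for $s>0$. Since
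$\|B_2^{*}e^{A^{*}s}\|\le\|B_2^{*}e^{A^{*}}\|\,\|e^{A^{*}(s-1)}\|$ for $s\ge1$,
hypothesis $(i_2)$ and dominated convergence show that $\kappa$ is finite and
that $\kappa\to0$ as $\lambda\to\infty$. Moreover,
\begin{equation}\label{star}
\psi=\int_0^\infty e^{(A^{*}-\lambda)s}g(s)\,ds\in V
\quad\Longrightarrow\quad B_2^{*}\psi=\int_0^\infty m(s)g(s)\,ds,
\end{equation}
whenever $g$ is in $L^2(\Rp;H)$ or $L^\infty(\Rp;H)$ and
$\|m(\cdot)\|\,\|g(\cdot)\|_H$ is integrable. Indeed, $B_2^{*}e^{A^{*}\varepsilon}$
is bounded on $H$, so
$B_2^{*}e^{A^{*}\varepsilon}\psi=\int_0^\infty m(s)e^{A^{*}\varepsilon}g(s)\,ds$,
and we let $\varepsilon\to0$.

With the constant function $g=(\lambda-A^{*})\psi$ we get
$\|B_2^{*}\psi\|_U\le\kappa\|(\lambda-A^{*})\psi\|_H$ for $\psi\in V$. As $\kappa$
is arbitrarily small, (F2) applies to $A^{*}+F^{*}B_2^{*}$ for any $F\in L(H,U)$.
The adjoint of this operator is $A_F$, by the definition of $D(A_F)$. Hence
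\begin{equation}\label{AF}
A_F\mbox{ generates an analytic semigroup},\qquad
A_F^{*}=A^{*}+F^{*}B_2^{*},\qquad D(A_F^{*})=V.
\end{equation}
From now on $\lambda$ is fixed so that $\kappa\|C_1\|<1$.

\medskip

\textit{Part} (a). Let $F$ solve the $H^\infty$-problem. Put
$\cL:=L^2(\Rp;H\times U\times W)$, and let $\cT(y_0)$ be the set of all
$\xi=(y,u,w)\in\cL$ which satisfy (\ref{state}). Define the bounded operators
$E:\cV\to\cL$ and $J:\cL\to\cL$ and the symmetric form $q$ by
\[
E\varphi:=(\varphi'+A^{*}\varphi,\,B_2^{*}\varphi,\,B_1^{*}\varphi),\qquad
J(y,u,w):=(Qy,\,u,\,-\gamma^2w),\qquad q(\xi,\eta):=(J\xi,\eta).
\]
By $(i_4)$, $q(\xi,\xi)=\|z\|^2-\gamma^2\|w\|^2$. The weak form of (\ref{state})
is
\begin{equation}\label{weak}
\xi\in\cT(y_0)\iff(\xi,E\varphi)=-(y_0,\varphi(0))_H\quad\mbox{for all }
\varphi\in\cV .
\end{equation}
For ``$\Rightarrow$'' integrate by parts when $\varphi\in W^{1,2}(\Rp;V)$, and
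approximate a general $\varphi$ by $n(n-A^{*})^{-1}\varphi$. For
``$\Leftarrow$'' take $\varphi=\theta(t)\psi$ with
$\theta\in C_c^\infty([0,\infty))$ and $\psi\in V$. In particular,
$\cT(0)=(\operatorname{ran}E)^{\perp}$ is a closed subspace of $\cL$.

\begin{lemma}\label{LemEL}
For each $y_0\in H$ there is exactly one pair $\xi=(y,u,w)\in\cT(y_0)$,
$p\in\cV$ with $J\xi=-Ep$, that is,
\begin{equation}\label{EL}
-p'=A^{*}p+Qy,\qquad u=-B_2^{*}p,\qquad w=\gamma^{-2}B_1^{*}p .
\end{equation}
It depends linearly on $y_0$, and $\|\xi\|+\|p\|_{\cV}\le C\|y_0\|_H$.
\end{lemma}

\begin{proof}
For $w\in L^2(\Rp;W)$ let $Rw:=(y,Fy,w)$, where
$y(t)=\int_0^te^{A_F(t-s)}B_1w(s)\,ds$. The map $R$ is bounded, and it takes
values in $\cT(0)$ by (\ref{AF}), because mild solutions are weak solutions.
Since $\|G_F\|<\gamma$,
\begin{equation}\label{neg}
q(Rw,Rw)=\|G_Fw\|^2-\gamma^2\|w\|^2\le-c\|Rw\|^2 .
\end{equation}
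Next let $\xi=(y,u,0)\in\cT(0)$. By $(i_3)$ and (F3) there is $\varphi\in\cV$
with $-\varphi'-(A+KC_1)^{*}\varphi=y$ and $\|\varphi\|_{\cV}\le C\|y\|$. The
relation $(\xi,E\varphi)=0$ reads $\|y\|^2=(u,B_2^{*}\varphi)-(KC_1y,\varphi)$.
Hence $\|y\|\le C(\|u\|+\|C_1y\|)$, and so
\begin{equation}\label{pos}
q(\xi,\xi)=\|C_1y\|^2+\|u\|^2\ge c\|\xi\|^2 .
\end{equation}

Now split an arbitrary $\xi=(y,u,w)\in\cT(0)$ into $\xi_-:=Rw$ and
$\xi_+:=\xi-Rw$, and note that the last component of $\xi_+$ is zero. The map
$\Theta\xi:=\xi_+-\xi_-$ is bounded on $\cT(0)$ and $\Theta^2=I$. By
(\ref{neg}), (\ref{pos}) and the symmetry of $q$,
\[
q(\xi,\Theta\xi)=q(\xi_+,\xi_+)-q(\xi_-,\xi_-)
\ge c\left(\|\xi_+\|^2+\|\xi_-\|^2\right)\ge\frac c2\|\xi\|^2 .
\]
We have $\cT(y_0)=\xi_0+\cT(0)$, with $\xi_0:=(e^{A_Ft}y_0,Fe^{A_Ft}y_0,0)$. By
the Lax--Milgram lemma there is a unique $\xi_1\in\cT(0)$ such that
$q(\xi_1,\Theta\eta)=-q(\xi_0,\Theta\eta)$ for all $\eta\in\cT(0)$. As $\Theta$
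is onto, $\xi:=\xi_0+\xi_1$ is the only element of $\cT(y_0)$ with
\begin{equation}\label{orth}
q(\xi,\eta)=0\quad\mbox{for all }\eta\in\cT(0).
\end{equation}
It is linear in $y_0$, and $\|\xi\|\le C\|y_0\|_H$.

Finally, (F3) and (\ref{AF}) give
$\|\varphi\|_{\cV}\le C\|\varphi'+A^{*}\varphi+F^{*}B_2^{*}\varphi\|
\le C\|E\varphi\|$. Thus $E$ is injective with closed range, and
$\cT(0)^{\perp}=\operatorname{ran}E$. Therefore (\ref{orth}) holds if and only if
$J\xi=-Ep$ for some $p\in\cV$. This $p$ is unique and
$\|p\|_{\cV}\le C\|\xi\|$.
\end{proof}

\begin{lemma}\label{LemC}
The state $y$ in Lemma \ref{LemEL} belongs to $C_b([0,\infty);H)$, and
$\sup_{t\ge0}\|y(t)\|_H\le C\|y_0\|_H$.
\end{lemma}

\begin{proof}
Let $\cC:=L^2\cap C_b$, with the sum of the two norms. By Young's inequality the
operators
\[
(Mf)(t):=\int_0^\infty m(s)f(t+s)\,ds,\qquad
(Nv)(t):=\int_0^tm(s)^{*}v(t-s)\,ds
\]
have norm at most $\kappa$, both in $L^2$ and in $\cC$. Since
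$-p'-(A^{*}-\lambda)p=\lambda p+Qy$, (F3) and (\ref{star}) give
$u=-B_2^{*}p=-M(\lambda p+Qy)$ a.e. Since $m(s)^{*}=e^{(A-\lambda)s}B_2$,
variation of constants in (\ref{state}) gives
\[
y=h+Nu,\qquad h(t):=e^{(A-\lambda)t}y_0+
\int_0^te^{(A-\lambda)(t-s)}(\lambda y+B_1w)(s)\,ds .
\]
Consequently
\begin{equation}\label{Neumann}
(I+NMQ)y=h-\lambda NMp .
\end{equation}
By Lemma \ref{LemEL} and Young's inequality, $h$ and $p$ belong to $\cC$, with
norms at most $C\|y_0\|_H$. The norm of $NMQ$ is at most $\kappa^2\|C_1\|^2<1$ in
both spaces. So the Neumann series for the unique $L^2$ solution $y$ of
(\ref{Neumann}) converges in $\cC$, and $\|y\|_{\cC}\le C\|y_0\|_H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th}, continued]
With $(\xi,p)$ as in Lemma \ref{LemEL}, define
\[
Py_0:=p(0),\qquad S(t)y_0:=y(t).
\]
These operators are bounded on $H$, by the two lemmas. If $\bar\xi$ corresponds
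to another initial state $\bar y_0$, then (\ref{weak}) gives
$q(\xi,\bar\xi)=-(Ep,\bar\xi)=(Py_0,\bar y_0)_H$, so $P=P^{*}$. The last
component of $\xi-Rw$ is zero, so by (\ref{orth}) and (\ref{neg})
\[
0\le q(\xi-Rw,\xi-Rw)=q(\xi,\xi)+q(Rw,Rw)\le(Py_0,y_0)_H .
\]
Thus $P\ge0$.

The shifted pair $(\xi(t+\cdot),p(t+\cdot))$ satisfies (\ref{state}) and
(\ref{EL}) with initial state $y(t)\in H$. By uniqueness,
\[
S(t+s)=S(s)S(t),\qquad p(t)=Py(t)\qquad(s,t\ge0).
\]
Hence $S$ is a $C_0$-semigroup, by Lemma \ref{LemC}, and it is exponentially
stable, by (F1). Let $\Lambda$ be its generator and let $\cX:=D(\Lambda)$, with
the graph norm.

If $y_0\in\cX$, then $y$ and $p=Py$ belong to $C^1([0,\infty);H)$. The identity
$A^{*}p=-p'-Qy$ holds a.e.\ and its right-hand side is continuous. Since $A^{*}$
is closed, it holds for every $t\ge0$, and $p\in C([0,\infty);V)$. At $t=0$ it
says that
\[
Py_0\in V,\qquad A^{*}Py_0+P\Lambda y_0+Qy_0=0 .
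\]
In particular $P\in L(\cX,V)$ and $B_2^{*}P\in L(\cX,U)$. Both sides of the state
equation $y'=Ay-B_2B_2^{*}p+\gamma^{-2}B_1B_1^{*}p$ are now continuous in $V'$,
and at $t=0$ it says that $\Lambda y_0=\Lambda_Py_0$. We have proved (\ref{P}),
(\ref{ARE}) and the assertion on $\Lambda_P$. The assertions on $\Lambda_P^1$ and
$\widetilde F$ follow from (b).

\medskip

\textit{Part} (b). Let $y_0\in\cX$. By (\ref{ARE}), the derivative of
$s\mapsto e^{(A^{*}-\lambda)s}Pe^{\Lambda_Ps}y_0$ is the negative of the integrand
below, so that
\[
Py_0=\int_0^\infty e^{(A^{*}-\lambda)s}(\lambda P+Q)e^{\Lambda_Ps}y_0\,ds .
\]
Then (\ref{star}) gives $\|B_2^{*}Py_0\|_U\le C\|y_0\|_H$, and $\widetilde F$
extends to an element of $L(H,U)$. The operator $\Lambda_P^1$, with domain $\cX$,
is a bounded perturbation of $\Lambda_P$, hence a generator. It is a restriction
of $A_{\widetilde F}$, which generates an analytic semigroup by (\ref{AF}).
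Therefore $\Lambda_P^1=A_{\widetilde F}$.

For $y_0\in\cX$ and $w\in C_c^1([0,\infty);W)$, let $y$ be the classical solution
of $y'=\Lambda_P^1y+B_1w$, $y(0)=y_0$. Put
\[
z:=(C_1+D_1\widetilde F)y,\qquad \widetilde w:=w-\gamma^{-2}B_1^{*}Py,
\qquad\mbox{so that}\quad y'=\Lambda_Py+B_1\widetilde w .
\]
We take the scalar product of (\ref{ARE}) with $y=y(t)\in\cX$ and use
\[
(A^{*}Py,y)_H=\langle Ay,Py\rangle_{V',V}
=(\Lambda_Py,Py)_H+\|B_2^{*}Py\|_U^2-\gamma^{-2}\|B_1^{*}Py\|_W^2 .
\]
By $(i_4)$, this yields
$2(\Lambda_Py,Py)_H=\gamma^{-2}\|B_1^{*}Py\|_W^2-\|z\|_Z^2$. Therefore
\begin{align*}
\frac{d}{dt}(Py,y)_H
&=\gamma^{-2}\|B_1^{*}Py\|_W^2+2(B_1^{*}Py,\widetilde w)_W-\|z\|_Z^2\\
&=\gamma^2\|w\|_W^2-\gamma^2\|\widetilde w\|_W^2-\|z\|_Z^2 .
\end{align*}
We integrate over $(0,T)$, drop the term $(Py(T),y(T))_H\ge0$ and let
$T\to\infty$. This gives the first of the inequalities
\begin{equation}\label{energy}
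\|z\|^2+\gamma^2\|\widetilde w\|^2\le(Py_0,y_0)_H+\gamma^2\|w\|^2,\qquad
\|y\|\le C\left(\|y_0\|_H+\|\widetilde w\|\right).
\end{equation}
The second follows from $y'=\Lambda_Py+B_1\widetilde w$, because $e^{\Lambda_Pt}$
is exponentially stable.

For $w=0$, (\ref{energy}) gives
$\int_0^\infty\|e^{\Lambda_P^1t}y_0\|_H^2\,dt\le C\|y_0\|_H^2$. This extends to
all $y_0\in H$ by density, and so $e^{\Lambda_P^1t}$ is exponentially stable, by
(F1). In particular, $G_{\widetilde F}$ is bounded.

For $y_0=0$, the second inequality gives
$\|w\|\le\|\widetilde w\|+\gamma^{-2}\|B_1^{*}Py\|\le\beta\|\widetilde w\|$, with
$\beta\ge1$ independent of $w$. The first then gives
\[
\|G_{\widetilde F}w\|^2=\|z\|^2\le\gamma^2(1-\beta^{-2})\|w\|^2 .
\]
Such $w$ are dense in $L^2(\Rp;W)$, and hence $\|G_{\widetilde F}\|<\gamma$.
\end{proof}

\begin{remark}\rm
The estimate
\begin{equation}\label{extra}
\int_0^\infty\|B_2^{*}e^{(A+KC_1)^{*}t}y_0\|_U\,dt\le C\|y_0\|_H,\qquad y_0\in H,
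\end{equation}
is a hypothesis in \cite{M}, where it is expected to be redundant at least in
some cases. We have not used it, and it always follows from $(i_1)$--$(i_3)$.
Indeed, for $\varphi(t)=e^{(A+KC_1)^{*}t}y_0$, variation of constants and
(\ref{star}) give
\[
B_2^{*}\varphi(t)=m(t)y_0+\int_0^tm(s)(\lambda+C_1^{*}K^{*})\varphi(t-s)\,ds,
\qquad t>0,
\]
and we integrate in $t$, using
$\int_0^\infty\|\varphi(t)\|_H\,dt\le C\|y_0\|_H$.
\end{remark}

\section{The case of a Dirichlet control and a Hardy potential}\label{Hardy}

Theorem \ref{Th} can replace \cite[Theorem 3.1]{M} in its applications, with
fewer hypotheses to verify. As an illustration we take a variant of the system in
\cite[Section 5]{M}. Let $\Omega\subset\mathbb{R}^d$, $d\ge3$, be a bounded domain
with smooth boundary $\Gamma$ and $0\in\Omega$. Let $\omega_1$ and
$\Omega_0\subset\Omega_C$ be open subsets of $\Omega$, let $a_0>0$, and let
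$0<\mu<H_d:=(d-2)^2/4$. Consider
\[
y_t-\Delta y-\frac{\mu y}{|x|^2}-a_0\chi_{\Omega_0}y=\chi_{\omega_1}w
\ \mbox{ in }\Rp\times\Omega,\qquad y=u\ \mbox{ on }\Rp\times\Gamma,\qquad
z=(\chi_{\Omega_C}y,u),
\]
with $H=W=L^2(\Omega)$, $U=L^2(\Gamma)$ and $Z=H\times U$.

\medskip

$(i_1)$ By Hardy's inequality
$H_d\int_\Omega\psi^2|x|^{-2}dx\le\int_\Omega|\nabla\psi|^2dx$, the operator
$A=\Delta+\mu|x|^{-2}+a_0\chi_{\Omega_0}$ with form domain $H_0^1(\Omega)$ is
self-adjoint and bounded above, so it generates an analytic semigroup. The
boundary condition is understood by transposition, that is,
$B_2^{*}\psi=-\partial\psi/\partial\nu$. Let $\zeta$ be a smooth function equal to
$0$ near the origin and to $1$ near $\Gamma$. Elliptic regularity gives
$\|\zeta\psi\|_{H^2(\Omega)}\le C\|\psi\|_V$. The trace inequality
$\|v\|_{L^2(\Gamma)}^2\le C\|v\|_{L^2(\Omega)}\|v\|_{H^1(\Omega)}$, applied to
$v=\nabla(\zeta\psi)$, then yields
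\begin{equation}\label{trace}
\|B_2^{*}\psi\|_U^2\le C\|\psi\|_{H_0^1(\Omega)}\|\psi\|_V,\qquad\psi\in V.
\end{equation}
In particular $B_2\in L(U,V')$.

$(i_2)$ For $0<t\le T$, the spectral theorem bounds the norms of $e^{At}$ from $H$
to $H_0^1(\Omega)$ and to $V$ by $C_Tt^{-1/2}$ and $C_Tt^{-1}$. By (\ref{trace}),
$\|B_2^{*}e^{At}\|_{L(H,U)}\le C_Tt^{-3/4}$.

$(i_3)$ For $K(z_1,z_2):=-a_0z_1$ we have
$((A+KC_1)\psi,\psi)_H\le-(1-\mu/H_d)\int_\Omega|\nabla\psi|^2dx$, and
Poincar\'e's inequality gives exponential stability.

$(i_4)$ This is clear from $C_1y=(\chi_{\Omega_C}y,0)$ and $D_1u=(0,u)$.

\medskip

Hence Theorem \ref{Th} applies to this system for every $\gamma>0$.

\end{document}
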